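# A Short Proof of Convergence for Multi-Fidelity Policy Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-fidelity policy gradient (MFPG) methods use a cheap simulator to reduce the noise in gradients estimated from expensive data. The main theorem of Liu et al. (2026a) gives a finite-sample bound for multi-fidelity REINFORCE and asserts that the policy gradient tends to zero. Their proof, like the simplest existing proofs for general stochastic gradient methods, combines a martingale convergence theorem with an analysis of repeated level crossings. We replace both by one elementary inequality, which shows that the cube of the gradient norm has summable increments. The proof is self-contained and keeps the original constants. It also makes explicit three conditions that the original proof uses without stating: the correlation must be that of the gradient estimators, the finite-sample bound needs the usual stepsize ceiling, and a coefficient fitted to scalar losses must stay bounded. Counterexamples show that the printed statement is false without them.

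## 1 Introduction

Policy gradient methods are noisy when trajectories from the target environment are scarce. The MFPG estimator of Liu et al. (2026a) pairs each such trajectory with one from a low-fidelity simulator and uses the latter as a control variate. Their Theorem 1 makes two claims. First, a correlation of at least $\rho$ between the fidelities multiplies the noise term in the standard finite-sample bound by $1-\rho^2$. Second, the gradient norms $g_k=\|\nabla J(\theta_k)\|$ tend to zero.

The second claim is the harder one. With stepsizes $\alpha_k$, a telescoping sum gives $\sum_k\alpha_k\mathbb E g_k^2<\infty$, but this leaves room for infinitely many spikes in $g_k$. The usual remedy is to control the noise by martingale convergence, extract the time intervals on which $g_k$ travels between two levels, and reach a contradiction.

We look at $g_k^3$ instead. One step changes $g_k$ by order $\alpha_k$, so it changes $g_k^3$ by order $\alpha_kg_k^2+\alpha_k^2$. These terms are already known to be summable. Hence $g_k^3$ converges, and its limit can only be zero.

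This argument needs no martingale theorem, auxiliary process, crossing times, or uniform bound on the estimator. It gives almost sure convergence and convergence of all moments together. Appendices A and B contain the entire proof, including the smoothness of the objective. Appendix C is not part of the proof: it shows why the printed statement has to be read as in Section 5.

## 2 Related Work

Three bodies of work bear on this note: (i) convergence of stochastic gradient methods, (ii) arguments using powers of a norm, and (iii) policy gradients and control variates.

**Convergence of stochastic gradient methods.** The telescoping argument for the finite-sample bound is that of Ghadimi and Lan (2013), and we claim nothing new for it. Bertsekas and Tsitsiklis (2000) proved almost sure convergence of the gradient for smooth nonconvex objectives. The simplest earlier proof we know is due to Orabona (2020). It applies martingale convergence to the accumulated noise and then proves a deterministic lemma by a crossing argument. Liu and Yuan (2022) and Mukherjee and Liu (2026) follow this route. Li and Milzarek (2022) use the same two ingredients, with a separate crossing argument for convergence in expectation.

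When the estimator is uniformly bounded, a lemma of Alber et al. (1998) avoids the martingale, but that lemma is itself proved by crossings. Liu et al. (2026a), following Zhang et al. (2020), use a uniform bound, a supermartingale, and crossings.

**Powers of a norm.** The closest stochastic precedent is in Bottou (1998) and Bottou et al. (2018), who expand the *squared* gradient norm along the iterates. That requires additional smoothness, which is not available here.

The cube comes from control theory. Tao (1997) showed that a square-integrable function $f$ with bounded derivative tends to zero, by integrating $f^2f'$; see also Farkas and Wegner (2016). Our contribution is to observe that this device works for noisy discrete iterations under a second-moment bound alone, and that it then replaces both ingredients of the usual proof. We have not seen it used in this way.

**Policy gradients and control variates.** Lemma 1 is the classical control variate identity, applied to vectors. Measuring the variance of the gradient itself is standard (Greensmith et al., 2004). Both Liu et al. (2026a) and the sequel by Liu et al. (2026b) instead fit their coefficient to a scalar loss. Lemma 2 uses the two-term decomposition of Zhang et al. (2020) and Liu et al. (2026a), shortened by applying one differentiation formula twice.

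## 3 Preliminaries

**Environments.** Two Markov decision processes $\mathcal M^h$ and $\mathcal M^l$, of high and low fidelity, share their states, actions, initial distribution, horizon $T$ and discount $\gamma\in[0,1]$. A policy has positive densities $\pi_\theta(a\mid s)$, with $\theta\in\mathbb R^d$. The objective and its optimal value are
$$
J(\theta)=\sum_{t=0}^{T-1}\gamma^t\,\mathbb E_\theta[r_t^h],\qquad J^*=\sup_\theta J(\theta).
$$

**Policy gradients.** The REINFORCE loss of a trajectory (Williams, 1992) is
$$
X=\sum_{t=0}^{T-1}b_t\,G_t\log\pi_\theta(a_t\mid s_t),\qquad G_t=\sum_{n=t}^{T-1}\gamma^{n-t}r_n .
$$
Its gradient $\nabla X$ is taken with the trajectory held fixed. Liu et al. (2026a) write $b_t=1/T$, while $b_t=\gamma^t$ is the classical unbiased choice. We allow any fixed weights for which Assumption 5 below holds.

**Variance.** For square-integrable random vectors, put $\operatorname{Cov}(Y,Z)=\mathbb E\langle Y-\mathbb EY,Z-\mathbb EZ\rangle$ and $\operatorname{Var}Y=\operatorname{Cov}(Y,Y)$. Their correlation is $\operatorname{Cov}(Y,Z)/\sqrt{\operatorname{Var}Y\operatorname{Var}Z}$, taken to be zero if either variance vanishes.

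## 4 Multi-Fidelity Policy Gradients

Under $\pi_\theta$, draw one trajectory from each environment, with losses $X^h$ and $X^l$. Liu et al. (2026a) couple the two through a common initial state and common action noise. Any coupling that is measurable in $\theta$ will do. For a measurable coefficient $c=c(\theta)$, the MFPG estimator is
$$
F_c(\theta)=\nabla X^h+c\,\bigl(\nabla X^l-\mathbb E\nabla X^l\bigr).
$$
As in the original analysis, the low-fidelity mean is exact.

**Lemma 1 (Mean and variance of the estimator).** *Let $\nabla X^h$ and $\nabla X^l$ be square-integrable, with correlation $\rho_\theta$. Then $\mathbb EF_c=\mathbb E\nabla X^h$ for every $c$. The coefficient*
$$
c^*=-\operatorname{Cov}(\nabla X^h,\nabla X^l)/\operatorname{Var}\nabla X^l,
$$
*taken to be zero if the denominator vanishes, gives $\operatorname{Var}F_{c^*}=(1-\rho_\theta^2)\operatorname{Var}\nabla X^h$.*

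The proof is in Appendix A. Starting from a fixed $\theta_1$, multi-fidelity REINFORCE performs the updates
$$
\theta_{k+1}=\theta_k+\alpha_kF_k, \tag{1}
$$
where $F_k$ is a fresh sample of $F_c(\theta_k)$ and the stepsizes $\alpha_k>0$ are deterministic. The choice $c=0$ is the high-fidelity-only algorithm.

## 5 Theoretical Analysis of Multi-Fidelity Policy Gradients

The assumptions are numbered as in Liu et al. (2026a).

**Assumption 1 (Bounded rewards).** Rewards satisfy $|r^h_t|\le U_R^h$ and $|r^l_t|\le U_R^l$.

**Assumption 2 (Differentiable policy).** For all $s,a$, the map $\theta\mapsto\log\pi_\theta(a\mid s)$ is differentiable.

**Assumption 3 (Bounded scores).** For all $\theta,s,a$, we have $\|\nabla\log\pi_\theta(a\mid s)\|\le B_\Theta$.

**Assumption 4 (Lipschitz scores).** For all $s,a$, the map $\theta\mapsto\nabla\log\pi_\theta(a\mid s)$ is $L_\Theta$-Lipschitz.

**Assumption 5 (High-fidelity estimator).** For all $\theta$, we have $\mathbb E\nabla X^h=\nabla J(\theta)$ and $\operatorname{Var}\nabla X^h\le\sigma^2$.

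**Assumption 6 (Correlation).** For some $\rho\in(0,1]$, we have $|\rho_\theta|\ge\rho$ whenever $\operatorname{Var}\nabla X^h>0$.

Define
$$
L_T=U_R^h\sum_{t=0}^{T}\gamma^t\bigl[(t+1)L_\Theta+(t+1)^2B_\Theta^2\bigr].
$$
This is the constant of Liu et al. (2026a), who write the sum in closed form.

**Theorem 1.** *Suppose that Assumptions 1–5 hold, that $\sum_k\alpha_k=\infty$, and that $\sum_k\alpha_k^2<\infty$.*

*(a) Let $c=c^*$ and let Assumption 6 hold. If $\alpha_k\le2/L_T$ for $k\le N$, then*
$$
\min_{k\le N}\mathbb E\|\nabla J(\theta_k)\|^2\le
\frac{J^*-J(\theta_1)+(1-\rho^2)\frac{\sigma^2L_T}{2}\sum_{k=1}^N\alpha_k^2}{\sum_{k=1}^N\bigl(\alpha_k-\frac{L_T}{2}\alpha_k^2\bigr)}, \tag{2}
$$
*where the right side is $+\infty$ if its denominator is zero. For $c=0$, the same bound holds with $\rho=0$.*

*(b) Let $c$ be $c^*$ or any bounded coefficient. Then $\|\nabla J(\theta_k)\|\to0$ almost surely, and $\mathbb E\|\nabla J(\theta_k)\|^p\to0$ for every $p>0$.*

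*More generally, both parts hold for every coefficient with $\sup_\theta\operatorname{Var}F_c(\theta)\le v<\infty$, with $v$ in place of $(1-\rho^2)\sigma^2$.*

**Proof sketch.** Summing the expected gain in $J$ over the iterations gives (2) and $\sum_k\alpha_k\mathbb Eg_k^2<\infty$. Expanding a cube gives
$$
\mathbb E|g_{k+1}^3-g_k^3|\le C\bigl(\alpha_k\mathbb Eg_k^2+\alpha_k^2\bigr).
$$
Thus $g_k$ converges almost surely, and $\sum_k\alpha_k=\infty$ forces the limit to be zero. Appendix B gives the details.

**Relation to the printed statement.** Theorem 1 has all the conclusions of the original theorem, with the same constants. Three points in its hypotheses are made explicit. The original proof relies on each, and none can be omitted.

1. *The correlation is between gradients.* The printed Assumption 6 concerns the scalar losses, as does the printed coefficient
$$
c^{\rm loss}=-\operatorname{Cov}(X^h,X^l)/\operatorname{Var}X^l .
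$$
The original proof then uses $\operatorname{Var}F_c\le(1-\rho^2)\sigma^2$, which concerns gradients. Theorem 1 gives (2) whenever this variance bound holds. Under the scalar reading alone, (2) is false (Example 1).

2. *The loss-based coefficient is bounded.* The original proof treats $c^{\rm loss}$ as a constant when it bounds the estimator uniformly in $\theta$. Part (b) covers every bounded $c^{\rm loss}$, with no assumption on correlation. For unbounded $c^{\rm loss}$, convergence can fail (Example 2). We need no bound on $c^*$.

3. *The stepsizes in (2) are at most $2/L_T$.* The original proof bounds a weighted sum below by its total weight times the smallest term, which requires nonnegative weights. Otherwise (2) can fail, even with a positive denominator (Example 3). Part (b) needs no ceiling.

## 6 Conclusions

The convergence theorem for multi-fidelity REINFORCE follows from two telescoping sums, one for $J(\theta_k)$ and one for $\|\nabla J(\theta_k)\|^3$. Only the conditional mean and variance of the update enter. The proof therefore also covers minibatches and an independently sampled low-fidelity mean, with $v$ adjusted accordingly.

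**Limitations and future work.** As in the original analysis, the coefficient does not depend on the current batch. Fitting it on that batch can bias the update, and we do not treat this case. The conclusion is first-order stationarity, and it does not assert that the parameters converge.

## A Proof of Lemma 1

The correction term has mean zero, and
$$
\operatorname{Var}F_c=\operatorname{Var}\nabla X^h+2c\operatorname{Cov}(\nabla X^h,\nabla X^l)+c^2\operatorname{Var}\nabla X^l .
$$
Substitute $c=c^*$. ∎

## B Proof of Theorem 1

**Lemma 2 (Smoothness).** *Under Assumptions 1–4, $J$ and $\nabla J$ are bounded, and $\nabla J$ is $L_T$-Lipschitz.*

*Proof.* Fix $t<T$ and put $n=t+1$. The law of the high-fidelity trajectory up to the reward $r_t$ has density
$$
p_\theta=\prod_{i\le t}\frac{\pi_\theta(a_i\mid s_i)}{\pi_0(a_i\mid s_i)}
$$
with respect to its law at $\theta=0$. The score $S_\theta=\nabla\log p_\theta$ is bounded by $nB_\Theta$ and is $nL_\Theta$-Lipschitz. In particular $p_\theta\le e^{nB_\Theta\|\theta\|}$, so we may differentiate under the integral. For every bounded function $f$ of this trajectory,
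$$
\nabla\mathbb E_\theta f=\mathbb E_\theta[fS_\theta],\qquad\text{hence}\qquad
\|\mathbb E_\theta f-\mathbb E_\eta f\|\le nB_\Theta\,\|f\|_\infty\,\|\theta-\eta\|. \tag{3}
$$
The inequality extends to vector-valued $f$ by projecting onto unit vectors.

Taking $f=r_t$ shows that $\nabla\mathbb E_\theta r_t=\mathbb E_\theta[r_tS_\theta]$, which is bounded. Taking $f=r_tS_\eta$ gives
$$
\begin{aligned}
\|\mathbb E_\theta[r_tS_\theta]-\mathbb E_\eta[r_tS_\eta]\|
&\le\|\mathbb E_\theta[r_t(S_\theta-S_\eta)]\|+\|\mathbb E_\theta f-\mathbb E_\eta f\|\\
&\le U_R^h\,(nL_\Theta+n^2B_\Theta^2)\,\|\theta-\eta\|.
\end{aligned}
$$
Multiply by $\gamma^t$ and sum over $t$. Finally, $|J|\le TU_R^h$. ∎

*Proof of Theorem 1.* Write $L=L_T$ and $g_k=\|\nabla J(\theta_k)\|$. Let $D=\sup\|\nabla J\|$, and let $\mathbb E_k$ denote expectation given $\theta_1,\dots,\theta_k$. Lemma 1 and Assumption 5 give
$$
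\mathbb E_kF_k=\nabla J(\theta_k),\qquad \mathbb E_k\|F_k\|^2\le g_k^2+v. \tag{4}
$$
Here $v=\sigma^2$ is valid for both $c=0$ and $c=c^*$. Under Assumption 6, $v=(1-\rho^2)\sigma^2$ is valid for $c=c^*$. For bounded $c$, some finite $v$ is valid, because Assumptions 1 and 3 bound $\nabla X^l$.

**The finite-sample bound.** Since $\nabla J$ is $L$-Lipschitz,
$$
J(\theta_{k+1})\ge J(\theta_k)+\alpha_k\langle\nabla J(\theta_k),F_k\rangle-\tfrac L2\alpha_k^2\|F_k\|^2 .
$$
Take expectations, use (4), and sum:
$$
\sum_{k=1}^N\bigl(\alpha_k-\tfrac L2\alpha_k^2\bigr)\mathbb Eg_k^2\le J^*-J(\theta_1)+\frac{Lv}{2}\sum_{k=1}^N\alpha_k^2. \tag{5}
$$
When the weights on the left are nonnegative, this proves (a). In any case, the weights are eventually at least $\alpha_k/2$, so (5) gives $\sum_k\alpha_k\mathbb Eg_k^2<\infty$.

**Convergence.** For $x,y\in[0,D]$,
$$
|y^3-x^3|=\bigl|3x^2(y-x)+(y+2x)(y-x)^2\bigr|\le3x^2|y-x|+3D(y-x)^2 . \tag{6}
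$$
Put $M=L\sqrt{D^2+v}$. Since $|g_{k+1}-g_k|\le L\alpha_k\|F_k\|$, (4) gives $\mathbb E_k(g_{k+1}-g_k)^2\le M^2\alpha_k^2$, and hence $\mathbb E_k|g_{k+1}-g_k|\le M\alpha_k$. By (6),
$$
\sum_k\mathbb E|g_{k+1}^3-g_k^3|\le3M\sum_k\alpha_k\mathbb Eg_k^2+3DM^2\sum_k\alpha_k^2<\infty .
$$
Thus the two series $\sum_k|g_{k+1}^3-g_k^3|$ and $\sum_k\alpha_kg_k^2$ have finite expectation, so both are finite almost surely. The first shows that $g_k$ converges. The second shows that its limit is zero, because $\sum_k\alpha_k=\infty$. Bounded convergence gives $\mathbb Eg_k^p\to0$. ∎

**Remark.** The simplification does not depend on the gradient being bounded. Let $J$ be any function that is bounded above and has an $L$-Lipschitz gradient, and assume (1) and (4). The iterates are square-integrable by induction, so (5) still holds. Apply (6) to $h_k=\min(g_k,1)$. Since $h_k^2\,\mathbb E_k\|F_k\|\le(1+\sqrt v)g_k^2$, we get
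$$
\mathbb E|h_{k+1}^3-h_k^3|\le3L(1+\sqrt v)\,\alpha_k\mathbb Eg_k^2+3L^2\alpha_k^2(\mathbb Eg_k^2+v).
$$
This is summable, so again $g_k\to0$ almost surely.

## C Counterexamples to the Literal Statement

Each example has $d=1$ and satisfies Assumptions 1–5. The two environments have the same dynamics and share their action noise, so they see the same actions. A finite list of stepsizes can be continued by $\alpha_k=1/(kL_T)$.

**Example 1 (Correlation of losses does not give (2)).** Take one state, $T=1$, $\gamma=0$ and $b_0=1$. The actions are $a\in\{0,1\}$, with $r^h=a$ and $r^l=1-a$. Let
$$
\pi_\theta(1)=p=(9+\cos\theta)/20,\qquad q=1-p .
$$
Then $J=p$. Since $p,q\ge2/5$ and $|p'|,|p''|\le1/20$, we may take $U_R^h=1$, $B_\Theta=1/8$ and $L_\Theta=9/64$. This gives $L_T=5/32$.

The losses $X^h=a\log p$ and $X^l=(1-a)\log q$ have correlation $-1$ for every $\theta$, so the printed Assumption 6 holds with $\rho=1$. The coefficient $c=c^{\rm loss}=\log p/\log q$ is bounded, and
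$$
F_c=p'\,\Bigl[1+(a-p)\Bigl(\frac1p+\frac cq\Bigr)\Bigr].
$$
As $\theta\to0$, the bracket tends to $3$ for $a=1$ and to $-1$ for $a=0$.

Take $N=5$, $\alpha_1=\dots=\alpha_5=10<2/L_T$, and $\theta_1=\varepsilon\to0$. The ratio $\theta_{k+1}/\theta_k$ tends to $-1/2$ or $3/2$, each with limiting probability $1/2$. Hence
$$
\varepsilon^{-2}\,\mathbb EJ'(\theta_k)^2\to(5/4)^{k-1}/400 .
$$
After division by $\varepsilon^2$, the left side of (2) tends to $1/400$. The right side tends to $(1/40)/(175/16)=2/875$, which is smaller. So (2) fails for small $\varepsilon$.

**Example 2 (An unbounded loss-based coefficient can prevent convergence).** Take $T=2$, $\gamma=1$ and $b_t=1$. (If both $X$ and $J$ are normalized by $1/T$, double the rewards.) State $s_0$ always leads to $s_1$, and the actions are $\pm1$. With $u=e^{-\theta^4}$ and $\ell=\log(2\cosh u)$, set
$$
\pi_\theta(a\mid s_0)=e^{au-\ell},\qquad \pi_\theta(a\mid s_1)=\frac{2+a\cos\theta}{4},\qquad r_t^h=a_t,\qquad(r_0^l,r_1^l)=(1,0).
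$$
Then $J=\tanh u+\frac12\cos\theta$ and $X^l=a_0u-\ell$.

The loss $X^h$ equals $a_0(a_1u-\ell)$ plus a function of $a_1$. As the two actions are independent, $\operatorname{Cov}(X^h,a_0)=\beta\operatorname{Var}a_0$ with $\beta=\frac u2\cos\theta-\ell$. From $\ell\ge\max(u,\log2)$ we get $|\beta|>1/3$. Moreover, $X^h$ is uniformly bounded and $\operatorname{Var}a_0\ge1-\tanh^21$. So the printed Assumption 6 holds.

Here $c=c^{\rm loss}=-\beta/u$, and
$$
F_c=\nabla X^h+4\beta\theta^3(a_0-\tanh u).
$$
Since $\nabla X^h$ is bounded, there is $K\ge\max(3,L_T)$ such that $|F_c|\ge|\theta|^3$ for every outcome whenever $|\theta|\ge K$.

Start at $\theta_1=K$, write $n=K+k-1$, and restrict $\alpha_k$ to $[1/n,2/n]$. Such stepsizes meet all the conditions of Theorem 1. By induction $|\theta_k|\ge n$, because $|\theta_{k+1}|\ge\theta_k^2-|\theta_k|\ge n+1$. Therefore
$$
n\int_{1/n}^{2/n}\sin^2(\theta_k+\alpha F_k)\,d\alpha\ge\frac12-\frac{n}{2|F_k|}\ge\frac14 .
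$$
Taking expectations, we can choose deterministic stepsizes one after another so that $\mathbb E\sin^2\theta_{k+1}\ge1/4$ for all $k$. Since $J'(\theta)=-\frac12\sin\theta+o(1)$ as $|\theta|\to\infty$, it follows that $\liminf_k\mathbb E|J'(\theta_k)|\ge1/8$.

**Example 3 (A positive denominator is not enough for (2)).** Use the one-state setting of Example 1 with $r^l=r^h=a$ and
$$
\pi_\theta(1)=J(\theta)=\frac14+\frac1{4(1+\theta^2)} .
$$
Under either reading, $\rho=1$ and the estimator equals $J'(\theta)=-\theta/(2(1+\theta^2)^2)$ exactly. Let $n$ be large and start at $\theta_1=2^{-n}$.

- Take $n$ steps with $\alpha_k=6(1+\theta_k^2)^2\le24$. Each sends $\theta_k$ to $-2\theta_k$, ending at $|\theta|=1$.
- Take one step of size $8(2n+1)$, ending at $|\theta|=2n$.
- Take $n^3$ steps of size $1/L_T$. These keep $|\theta|$ in $[n,2n]$, since $|J'|\le1/(2n^3)$ there.

For these $N=n^3+n+1$ steps, the denominator of (2) is $n^3/(2L_T)-O(n^2)$ and the numerator is at most $4^{-n}/4$. Every iterate satisfies $J'(\theta_k)^2\ge4^{-n}/64$. So (2) fails for large $n$.
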